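# Limits of Annealing: A Lower Bound for Softmax Frank-Wolfe Layers with Predetermined Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Frank-Wolfe layers replace the vertex search on the $\ell_1$ ball by a softmax and guarantee error $O(1/K)$ at depth $K$. The classical lower bound does not apply to them, because a softmax is dense. This paper asks whether better step sizes and temperatures can improve the rate. For every predetermined schedule with steps in $[0,1]$ and nonincreasing temperatures, large $K$ and dimension $n\ge K^3$, we construct a smooth convex function on which the last iterate has error $\Omega(K^{-1}\min\{1,\ln n/\ln^3K\})$. This is tight up to a constant when $\ln n\ge\ln^3K$, and up to a factor $O(\ln^2K)$ in polynomial dimension. Convex quadratics behave differently. With the softmax taken over all $2n$ vertices, one such schedule attains error $O(K^{-1.27}\ln n)$ on all of them.

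## 1 Introduction & Related Work

Optimization layers place a constrained problem inside a neural network (Amos & Kolter, 2017). When the layer is an unrolled solver, its time and memory grow with the number $K$ of iterations. The DFWLayer of Liu et al. (2023) unrolls the Frank-Wolfe method and, on the $\ell_1$ ball, replaces the best vertex by a softmax at a decreasing temperature $\tau_k$. For an $L$-smooth convex objective on a region of diameter $M$, they state the error bound $\delta(\tau_k)+5LM^2/(2k+4)$, where $\delta$ measures the smoothing error.

In high dimension, the rate $1/K$ of exact Frank-Wolfe is explained by sparsity: $K$ calls return only $K$ vertices. A single softmax call uses every coordinate, so this explanation fails. A designer could therefore hope to tune or learn the steps and temperatures and obtain a much shallower layer.

We show that this hope is justified for quadratic objectives and fails for general smooth convex ones. Our main result is a lower bound for all predetermined schedules with nonincreasing temperatures, in dimension $n\ge K^3$. The steps may mix arbitrarily many scales. We complement it with a schedule that beats the sparsity barrier on quadratics, using the softmax over all vertices. In polynomial dimension, this shows that no quadratic example could give the lower bound.

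Earlier lower bounds fall into three groups. Those for Frank-Wolfe assume an exact linear oracle (Canon & Cullum, 1968; Jaggi, 2013; Lan, 2013), and so do not cover softmax variants such as DFWLayer or that of Lê-Huu & Alahari (2021). Those for relatively smooth functions rule out acceleration on larger function classes (Dragomir et al., 2022; Aguirre & Ostrovskii, 2026). On our class acceleration is possible, since applying the softmax to accumulated gradients gives $O(L\ln n/K^2)$ (Nesterov, 2005). Finally, for gradient descent with predetermined steps, Ma & Chen (2026), Ye & Liu (2026) and Jeong & Hong (2026) proved successively sharper bounds, ending at the silver rate $K^{-\log_2(1+\sqrt2)}$ of Altschuler & Parrilo (2025).

From Ma and Chen we take the idea of selecting a subsequence of long steps and changing the direction of motion after each one. Here the softmax is fixed and its temperature varies, which calls for a different selection and a different function. Our quadratic upper bound is a short combination of the silver schedule with the duality between Frank-Wolfe and mirror descent (Bach, 2015).

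## 2 Methodology

We minimize a convex function $f:\mathbb R^n\to\mathbb R$ over $\mathcal C=\{x:\|x\|_1\le1\}$, where $\nabla f$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. Write $h(x)=f(x)-\min_{\mathcal C}f$. The layer computes

$$x_0=0,\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_kS_{\tau_k}(\nabla f(x_k)),\qquad 0\le k<K,\tag{1}$$

and returns $x_K$. The oracle $S_\tau$ is either the formula of Liu et al. or the Boltzmann mean over all vertices $\mathcal V=\{\pm e_i\}$:

$$S^{\rm sign}_\tau(g)=-\operatorname{sign}(g)\circ\operatorname{softmax}(|g|/\tau),\qquad S^{\rm all}_\tau(g)=\frac{\sum_{v\in\mathcal V}v\,e^{-\langle g,v\rangle/\tau}}{\sum_{v\in\mathcal V}e^{-\langle g,v\rangle/\tau}}.$$

An *annealing schedule* consists of steps $\gamma_k\in[0,1]$ and temperatures $\tau_0\ge\dots\ge\tau_{K-1}>0$. It may depend on $K$, $n$ and $L$, but not otherwise on $f$. This includes such schedules learned offline and shared by all inputs.

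**Theorem 2.1.** *There are absolute constants $c>0$ and $K_0$ with the following property. For $K\ge K_0$, $n\ge K^3$, $L>0$, either oracle and every annealing schedule, there is an $L$-smooth convex $f$ such that*

$$h(x_K)\ge\frac{cL}{K}\min\left\{1,\frac{\ln n}{\ln^3K}\right\}.$$

**Theorem 2.2.** *Let $\vartheta=\log_2(1+\sqrt2)=1.2715\ldots$, $K\ge32$ and $L>0$. For the oracle $S^{\rm all}$, there is an annealing schedule with constant temperature such that, for every $n$ and every $f(x)=\frac12x^\top Px+q^\top x$ with $0\preceq P\preceq LI$,*

$$h(x_K)\le2L\,(1+\ln 2n)\left(\frac{16\log_2K}{K}\right)^{\vartheta}.$$

Both proofs are in Appendix A.2. In Theorem 2.1, a schedule that stays hot or moves too little already fails on a linear function. For any other schedule we select some long steps and make each of them overshoot into a quadratic penalty. The overshoot leaves enough room in the convexity inequalities to make a fresh, suboptimal vertex look best. The layer then follows these vertices until the end.

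The difficulty is that a long run of small steps can use up this room. We handle it by an extremal choice of the selected steps (Lemma A.3). We also lower the gradient coordinate of a vertex well before a long run uses it, by an amount that depends on the length of the run.

## 3 Comparative Results

Table 1 compares the guarantees. All entries are theoretical, and the baselines are justified in Appendix A.3. The short step used by Liu et al. depends on $f$ and so lies outside Theorem 2.1, but it obeys an elementary lower bound of its own.

**Table 1:** Worst-case error divided by $L$, for $n=\lceil\exp(\ln^3K)\rceil$. Bold entries use Theorems 2.1 and 2.2.

| Method | Smooth convex | Convex quadratic |
|---|---|---|
| Exact oracle, best steps | $\Theta(1/K)$ | $\Theta(1/K)$ |
| Either softmax, short step, any temperatures | $\Omega(1/K)$ | $\Omega(1/K)$ |
| Softmax, best annealing schedule | $\boldsymbol{\Theta(1/K)}$, either oracle | $\boldsymbol{O(K^{-1.27})}$, for $S^{\rm all}$ |
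| Softmax of accumulated gradients | $O(\ln^3K/K^2)$ | $O(\ln^3K/K^2)$ |

For $n=K^3$, the worst-case error of the best annealing schedule on smooth convex functions lies between $\Omega(L/(K\ln^2K))$ and $O(L/K)$. The optimal exponent is therefore $1$ in polynomial dimension as well.

## 4 Conclusions

In dimension $n\ge K^3$, no predetermined annealing schedule improves the exponent in the $O(1/K)$ guarantee of a softmax Frank-Wolfe layer. For quadratics, a schedule alone does improve it with the oracle $S^{\rm all}$, in polynomial or quasi-polynomial dimension.

The lower bound does not cover temperatures that rise again, or general adaptive or random steps. We have not closed the logarithmic gap in polynomial dimension, and we do not claim that $\vartheta$ is optimal for quadratics. Our results concern the solutions returned by the layer and make no claim about their derivatives.

## A Appendix

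### A.1 Algorithm Details

Let $\rho=1+\sqrt2$. The silver steps are $\alpha_r=1+\rho^{\nu(r)-1}$, where $2^{\nu(r)}$ is the largest power of two dividing $r$.

**Algorithm 1: the schedule of Theorem 2.2.**

1. Let $m\ge2$ be the largest integer with $4m2^m\le K$. Set $\kappa=\rho^{m-1}$ and use the constant temperature $\tau=L/(\kappa-1)$.
2. Repeat the block of steps $\alpha_1/\kappa,\dots,\alpha_{2^m-1}/\kappa$ a total of $4(m-1)$ times.
3. Pad with zero steps, and end with $\gamma_{K-1}=1$.

The blocks use fewer than $K$ steps. All steps lie in $[0,1]$, since the largest $\alpha_r$ used is $1+\rho^{m-2}\le\kappa$.

### A.2 Theoretical Results

We use two published results.

**Lemma A.1** (Taylor et al., 2017). *Given finitely many triples $(x_k,G_k,F_k)$, there is an $L$-smooth convex $F$ with $F(x_k)=F_k$ and $\nabla F(x_k)=G_k$ for all $k$ if and only if*

$$F_r-F_s-\langle G_s,x_r-x_s\rangle\ge\frac{\|G_r-G_s\|^2}{2L}\qquad\text{for all }r,s.$$

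**Lemma A.2** (Altschuler & Parrilo, 2025). *Let $D$ be convex and $\kappa$-smooth with minimizer $y^\ast$. Gradient descent from $y$ with steps $\alpha_1/\kappa,\dots,\alpha_{2^m-1}/\kappa$ ends at a point $y^+$ with*

$$D(y^+)-D(y^\ast)\le\frac{\kappa\|y-y^\ast\|^2}{1+\sqrt{4\rho^{2m}-3}}\le\frac{\kappa\|y-y^\ast\|^2}{2\rho^m}.$$

#### A.2.1 Setup for the lower bound

Scaling $f$ and all temperatures by the same factor leaves (1) unchanged, so we take $L=4$. Fix a schedule and put

$$\eta=\frac1{1000K},\qquad \varepsilon=\frac1{\ln(1/\eta)},\qquad \mu=\frac{\varepsilon^2\eta}{1000},\qquad \Delta=\mu\log_2\frac1\eta,$$

$$N=n-K-2,\qquad \sigma=\frac{\mu\ln N}{24\ln K},\qquad \zeta=K^{-5/4}.$$

Throughout, $K$ exceeds a sufficiently large absolute constant, and constants in $O(\cdot)$ are absolute. In particular,

$$\varepsilon<1,\qquad N\ge n/2\ge K^3/2,\qquad \zeta\le\eta/40,\qquad \mu\le\Delta\le\varepsilon\eta/500.\tag{2}$$

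By the choice of $\sigma$, for every $\tau>0$,

$$e^{\sigma/\tau}\ge N^{1/6}\iff e^{\mu/\tau}\ge K^4.\tag{3}$$

Label $K+2$ of the coordinates $0,1,\dots,K,\star$, and call the other $N$ coordinates *decoys*. We write $x(l)$ for a coordinate of $x$, and $\bar x$ for the restriction of $x$ to the coordinates $0,\dots,K$.

Our functions contain a term $-\Lambda\langle\mathbf 1,x\rangle$, whose purpose is to reduce both oracles to the ordinary softmax. If $\|g\|_\infty\le1+\sigma<\Lambda$, both oracles map $g-\Lambda\mathbf 1$ to a nonnegative point of $\mathcal C$. For $S^{\rm sign}_\tau$ this point is $\operatorname{softmax}(-g/\tau)$. For $S^{\rm all}_\tau$ it tends to $\operatorname{softmax}(-g/\tau)$ as $\Lambda\to\infty$, uniformly in such $g$. We fix $\Lambda>1+\sigma$ so large that

$$\|S_{\tau_k}(g-\Lambda\mathbf 1)-\operatorname{softmax}(-g/\tau_k)\|_1\le K^{-2}\qquad(k<K,\ \|g\|_\infty\le1+\sigma).\tag{4}$$

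Define

$$p_k=\frac{e^{\sigma/\tau_k}}{e^{\sigma/\tau_k}+N},\qquad z_0=0,\qquad z_{k+1}=(1-\gamma_k)z_k+\gamma_kp_k,\qquad u_k=z_{k+1}-z_k.$$

The temperatures are nonincreasing, so $p_k$ is nondecreasing, and $z_k\le p_k$ by induction. Hence

$$0\le u_k\le\min\{\gamma_k,p_k\}.\tag{5}$$

If $z_K\le1/2$, a linear function will suffice. **In A.2.2 and A.2.3 we assume $z_K>1/2$.**

#### A.2.2 Selecting the long steps

Deleting a set $I$ from $\{0,\dots,K-1\}$ leaves $|I|+1$ runs of consecutive indices, some possibly empty. The *gaps* of $I$ are the sums of $\gamma_k$ over these runs.

**Lemma A.3.** *There is a set $I\subseteq\{k:\gamma_k\ge\eta\}$ whose gaps sum to at most $0.01$ and have the following property. If $\omega_i,\dots,\omega_j$ are consecutive gaps, $i<j$, and $T$ is the sum of the $j-i$ selected steps between them, then*

$$T\ge\varepsilon\Big(\sum_{l=i}^j\omega_l-\max_{i\le l\le j}\omega_l\Big)+10\sum_{i\le l<l'\le j}\omega_l\omega_{l'}.\tag{6}$$

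*Proof.* Let $\beta=1-\varepsilon$, so that $\eta^\beta=e\eta$. Choose $I\subseteq\{k:\gamma_k\ge\eta\}$ to minimize

$$\Phi(I)=\prod_{\text{gaps }\omega\text{ of }I}(1+10\omega^\beta).$$

For the set of all steps of size at least $\eta$, subadditivity of $\omega\mapsto\omega^\beta$ gives $\Phi\le\exp(10K\eta^\beta)<1.1$. The minimizer therefore has $\sum\omega^\beta\le0.01$, and hence $\sum\omega\le0.01$.

Let $\Sigma$ and $\omega_\ast$ be the sum and the maximum of $\omega_i,\dots,\omega_j$. If $\omega_\ast=0$, then (6) is trivial. Otherwise, remove from $I$ the selected steps between these gaps. This merges the gaps into one of size $\Sigma+T$, so minimality gives

$$1+10(\Sigma+T)^\beta\ge\prod_{l=i}^j(1+10\omega_l^\beta).$$

Expand the product and use $\omega_l^\beta\ge\omega_\ast^{\beta-1}\omega_l$ and $\omega_\ast^{\beta-1}\ge1$. We get

$$(\Sigma+T)^\beta\ge\omega_\ast^{\beta-1}\Big(\Sigma+10\sum_{l<l'}\omega_l\omega_{l'}\Big).$$

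By concavity, the left side is at most $\omega_\ast^{\beta-1}\big(\omega_\ast+\beta(\Sigma+T-\omega_\ast)\big)$. Rearranging gives (6) with $\beta T\le T$ on the left. ∎

The next lemma finds a selected step at which the construction can start.

**Lemma A.4.** *There is $k_0\in I$ with $z_{k_0}\le1/8$ and $u_{k_0}\ge\eta$ such that, for all $k_0<k\le K$,*

$$\sum_{k_0<r<k,\ r\notin I}\gamma_r\ \le\ u_{k_0}+\sum_{k_0<r<k,\ r\in I}\gamma_r.$$

*Proof.* Set $\xi_r=u_r$ if $r\in I$, $z_r\le1/8$ and $u_r\ge\eta$. Set $\xi_r=-\gamma_r$ if $r\notin I$, and $\xi_r=0$ otherwise.

Since $z_K>1/2$, the increments $u_r$ with $z_r\le1/8$ sum to at least $1/8$. By (5), those with $r\notin I$ contribute at most $0.01$. Those with $u_r<\eta$ contribute at most $0.001$. Thus $\sum_r\xi_r\ge0.125-0.011-0.01>0$.

Let $k_0$ be the last minimizer of $k\mapsto\sum_{r<k}\xi_r$ on $\{0,\dots,K\}$. Then $k_0<K$, and every nonempty partial sum starting at $k_0$ is positive. In particular $\xi_{k_0}>0$, which gives the three conditions on $k_0$. The inequality follows because $\xi_r\le\gamma_r$ for $r\in I$. ∎

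Let $k_0<k_1<\dots<k_{J-1}$ be the elements of $I$ from $k_0$ onward, and put $k_J=K$. Then $1\le J\le K$. *Phase $0$* consists of the indices $0\le k\le k_0$, and *phase $j\ge1$* consists of $k_{j-1}<k\le k_j$. Write $j(k)$ for the phase of $k$. Define

$$\omega_j=\sum_{k_{j-1}<r<k_j}\gamma_r\quad(1\le j\le J),\qquad d_0=u_{k_0},\qquad d_j=\gamma_{k_j}\quad(1\le j<J).$$

For $i<j$, let $T_{ij}=d_i+\dots+d_{j-1}$ and $\bar T_{ij}=\min\{T_{ij},1\}$. Inequality (6) holds with $T=T_{ij}$ when $i\ge1$. For $i=0$, Lemma A.4 gives

$$\omega_1+\dots+\omega_j\le T_{0j}.\tag{7}$$

Every $d_l$ is at least $\eta$, and $K\eta\le1$. Also $3/8\le z_K-z_{k_0}\le T_{0J}+0.01$ by (5). Therefore

$$\bar T_{ij}\ge(j-i)\eta,\qquad \bar T_{0J}\ge1/3.\tag{8}$$

#### A.2.3 Constructing the trajectory

We want the layer to move toward $e_j$ in phase $j$. The corresponding reference trajectory in $\mathbb R^{K+1}$ is $y_0=0$ and

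$$y_{k+1}=(1-\gamma_k)y_k+\gamma_k\cdot\begin{cases}p_ke_0,&j(k)=0,\\ e_{j(k)},&j(k)\ge1.\end{cases}$$

Put $b_j=y_{k_j}(j)$. During phase $j$ we have $y_k(j)\le b_j$, and $y_k(l)=0$ for $l>j$. Moreover $b_0=z_{k_0}\le1/8$, and $b_j\le\omega_j$ for $j\ge1$.

In phase $j$, the gradient will have the value $-\lambda_j$ in coordinate $j$ before the shift by $\Lambda$, where

$$\lambda_0=\mu,\qquad \lambda_j=\mu\log_2\frac1{\max\{\omega_j,\eta\}}\in[2\mu,\Delta]\quad(j\ge1).$$

Coordinates with a long gap receive their value early. The coordinates lowered during phase $i$ are

$$U_0=\{0\},\qquad U_i=\{i\}\cup\{l:\ i<l\le J,\ \omega_l>2T_{il}/\varepsilon\}\quad(i\ge1).$$

To phase $i$ we attach the affine function

$$\varphi_i(y)=-\sum_{l<i}\lambda_lb_l-\sum_{l\in U_i}\lambda_l\,y(l).$$

**Lemma A.5.** *If $l\in U_i\setminus\{i\}$, then $\lambda_l\le\lambda_i-\mu$. Also $|U_i|\le2/\varepsilon$.*

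*Proof.* We may assume $i\ge1$. By (6), $\min\{\omega_i,\omega_l\}\le T_{il}/\varepsilon<\omega_l/2$. Also $\eta\le T_{il}<\omega_l/2$. Hence $\omega_l>2\max\{\omega_i,\eta\}$, which proves the first claim.

If $i<l<l'$ and both $l,l'$ lie in $U_i$, then $l'\in U_l$, because $T_{ll'}\le T_{il'}$. So $\omega_{l'}>2\omega_l$. The gaps indexed by $U_i\setminus\{i\}$ thus lie in $(2\eta,0.01]$ and successively more than double. It follows that $|U_i|\le\log_2(1/\eta)\le2/\varepsilon$. ∎

The next lemma compares the overshoot past the thresholds $b_l$ with the failure of the pieces $\varphi_i$ to form a convex function.

**Lemma A.6.** *Let $i<j$, let $k'$ be in phase $i$, and let $k$ be in phase $j$. Then*

$$\sum_{l=i}^{j-1}\big(y_k(l)-b_l\big)\ge0.3\,\bar T_{ij},\tag{9}$$

$$\varphi_i(y_{k'})-\varphi_j(y_{k'})\ge0,\qquad \varphi_j(y_k)-\varphi_i(y_k)\ge-\frac{4\Delta}{\varepsilon}\bar T_{ij}.\tag{10}$$

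*Proof.* Write $T=T_{ij}$ and $\bar T=\bar T_{ij}$. Unmarked sums and products run over $i\le l<j$. Put

$$\pi_l=\prod_{k_l<r<k}(1-\gamma_r),\qquad \delta_l=1-(1-d_l)\pi_l.$$

We have $y_{k_l+1}(l)\ge(1-d_l)b_l+d_l$, including for $l=0$, and $y_k(l)=\pi_l\,y_{k_l+1}(l)$. Hence

$$y_k(l)-b_l\ge d_l\pi_l-b_l\delta_l,\qquad 0\le\delta_l\le\min\{1,\ T+\omega_{l+1}+\dots+\omega_j\}.\tag{11}$$

The unselected steps sum to at most $0.01$, so $\pi_l\ge0.99\prod_{l<l'<j}(1-d_{l'})$. Telescoping gives

$$\sum d_l\pi_l\ge0.99\Big(1-\prod(1-d_l)\Big)\ge0.99(1-e^{-T})\ge0.6\,\bar T.$$

If $i\ge1$, then $b_l\le\omega_l$ and the last term of (6) give

$$\sum b_l\delta_l\le\min\{0.01,\ 0.01T+0.1T\}.$$

If $i=0$, then (7) gives $\delta_l\le2\bar T$, and $\sum b_l\le0.135$. In both cases $\sum b_l\delta_l\le0.3\bar T$. This proves (9). By (11), it also proves

$$\sum\big(b_l-y_k(l)\big)_+\le0.3\,\bar T.\tag{12}$$

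The first difference in (10) equals $\sum\lambda_lb_l-\lambda_iy_{k'}(i)$, which is nonnegative because $y_{k'}(i)\le b_i$. The second is

$$\varphi_j(y_k)-\varphi_i(y_k)=-\sum\lambda_lb_l-\lambda_jy_k(j)+\sum_{l\in U_i,\ l\le j}\lambda_ly_k(l).$$

An index $l\in U_i$ with $l<j$ contributes at least $-\Delta(b_l-y_k(l))_+$. The index $j$ contributes zero if $j\in U_i$. Each remaining index $l\in(i,j]$ contributes at least $-\Delta\omega_l$. By (12), it suffices to show that

$$\sum_{i<l\le j,\ l\notin U_i}\omega_l\le3\bar T/\varepsilon.$$

The left side is at most $0.01$, so a bound of $3T/\varepsilon$ is enough. For $i=0$ this follows from (7). For $i\ge1$, all of $\omega_i,\dots,\omega_j$ except one largest gap sum to at most $T/\varepsilon$, by (6). If that largest gap occurs in the sum, it is at most $2T/\varepsilon$ by the definition of $U_i$. ∎

We now define the actual trajectory by prescribing its gradients. The function having these gradients is found afterwards. Let

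$$W(y)=\frac12\sum_{l=0}^{J-1}\big(y(l)-b_l-\zeta\big)_+^2,$$

which is convex and $1$-smooth. Let $a\in\mathbb R^n$ equal $\sigma-\mu$ on the decoys and zero elsewhere. Starting from $x_0=0$, set

$$w_k=\nabla W(\bar x_k),\qquad G_k=w_k+\nabla\varphi_{j(k)},\qquad F_k=W(\bar x_k)+\varphi_{j(k)}(\bar x_k),$$

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_kS_{\tau_k}(G_k+a-\Lambda\mathbf 1),\tag{13}$$

where $G_k$ is extended by zeros to $\mathbb R^n$. By induction, $x_k$ is a nonnegative point of $\mathcal C$ and $\|G_k+a\|_\infty\le1+\sigma$, so (4) applies at every step.

**Lemma A.7.** *For all $k\le K$, we have $\|\bar x_k-y_k\|_1\le\zeta$, and $w_k(l)=0$ for $l\ge j(k)$.*

*Proof.* The second claim follows from the first and the definition of $W$. We prove the first by induction. Both trajectories use the same convex weights, so it suffices to show that the oracle output in (13), restricted to $0,\dots,K$, is within $\ell_1$ distance $\zeta$ of the target used for $y_{k+1}$. Write $\tau=\tau_k$ and $g=G_k+a$.

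In phase $0$ we have $g=-\mu e_0+a$. Under $\operatorname{softmax}(-g/\tau)$, the coordinates $1,\dots,K,\star$ have total probability at most

$$\frac{K+1}{e^{\mu/\tau}+Ne^{-\sigma/\tau}}\le\frac{K+1}{\min\{K^4,N^{5/6}\}}=O(K^{-3/2}),$$

where we used (3). Conditional on avoiding them, coordinate $0$ has probability exactly $p_k$.

In phase $j\ge1$ we have $p_k\ge p_{k_0}\ge u_{k_0}\ge\eta$. Thus $e^{\sigma/\tau}\ge\eta N\ge N^{1/6}$, and (3) gives $e^{\mu/\tau}\ge K^4$. Now $g(j)=-\lambda_j\le-2\mu$. By Lemma A.5 and $w_k\ge0$, every other non-decoy entry of $g$ exceeds $g(j)$ by at least $\mu$. Every decoy entry exceeds it by at least $\sigma+\mu$. The probability outside coordinate $j$ is therefore at most

$$\big(K+1+Ne^{-\sigma/\tau}\big)e^{-\mu/\tau}\le(K+1+1/\eta)K^{-4}=O(K^{-3}).$$

After adding the error in (4), the distance is $O(K^{-3/2})\le\zeta$ in both cases. ∎

#### A.2.4 Proofs of the theorems

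*Proof of Theorem 2.1.* Suppose first that $z_K\le1/2$. Take $f(x)=-\sigma x(0)-\Lambda\langle\mathbf 1,x\rangle$. By (4), coordinate $0$ of the $k$-th oracle output is at most $p_k+K^{-2}$. So $x_K(0)\le z_K+K^{-2}\le3/4$. Comparing with $e_0$ gives

$$h(x_K)\ge\frac\sigma4=\Omega\Big(\frac{\ln n}{K\ln^3K}\Big).$$

Now suppose that $z_K>1/2$. We check Lemma A.1 with $L=4$ for the triples $(\bar x_k,G_k,F_k)$, $0\le k\le K$. Since $W$ is convex and $1$-smooth,

$$F_r-F_s-\langle G_s,\bar x_r-\bar x_s\rangle\ge\tfrac12\|w_r-w_s\|^2+\varphi_{j(r)}(\bar x_r)-\varphi_{j(s)}(\bar x_r).$$

Also $\frac18\|G_r-G_s\|^2\le\frac14\|w_r-w_s\|^2+\frac14\|\nabla\varphi_{j(r)}-\nabla\varphi_{j(s)}\|^2$. It is therefore enough to prove

$$\tfrac14\|w_r-w_s\|^2\ge\varphi_{j(s)}(\bar x_r)-\varphi_{j(r)}(\bar x_r)+\tfrac14\|\nabla\varphi_{j(r)}-\nabla\varphi_{j(s)}\|^2.\tag{14}$$

If $r$ and $s$ are in the same phase, the right side is zero. Otherwise write $\{r,s\}=\{k',k\}$, with $k'$ in phase $i$, $k$ in phase $j$ and $i<j$. Let $\bar T=\bar T_{ij}$.

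For $i\le l<j$, Lemma A.7 gives $w_{k'}(l)=0$ and $w_k(l)\ge y_k(l)-b_l-2\zeta$. By (9), (8) and (2),

$$\sum_{l=i}^{j-1}w_k(l)\ge0.3\bar T-2\zeta(j-i)\ge\bar T/4.$$

Cauchy–Schwarz and (8) then give

$$\|w_k-w_{k'}\|^2\ge\frac{\bar T^2}{16(j-i)}\ge\frac{\eta\bar T}{16}.\tag{15}$$

Next we bound the right side of (14). The entries of $\nabla\varphi_i$ and $\nabla\varphi_j$ lie in $[-\Delta,0]$. So replacing $\bar x_r$ by $y_r$ changes the difference of the affine functions by at most $\Delta\zeta$. Lemma A.5 gives $\|\nabla\varphi_i-\nabla\varphi_j\|^2\le4\Delta^2/\varepsilon$. Using (10), (2) and $\zeta,\Delta\le\eta\le\bar T$, for either order of $r,s$ the right side of (14) is at most

$$\frac{4\Delta\bar T}{\varepsilon}+\Delta\zeta+\frac{\Delta^2}{\varepsilon}\le\frac{6\Delta\bar T}{\varepsilon}\le\frac{6\eta\bar T}{500}<\frac{\eta\bar T}{64}.$$

Together with (15), this proves (14).

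Let $F$ be the $4$-smooth convex function supplied by Lemma A.1, and put

$$f(x)=F(\bar x)+\langle a,x\rangle-\Lambda\langle\mathbf 1,x\rangle.$$

Then $\nabla f(x_k)=G_k+a-\Lambda\mathbf 1$, so running (1) on $f$ produces exactly the trajectory (13).

Since $F(0)=F_0=0$, we have $f(e_\star)=-\Lambda$. Inequality (15) with $k'=0$ and $k=K$, together with (8) and $w_0=0$, gives

$$W(\bar x_K)=\tfrac12\|w_K\|^2\ge\eta/96.$$

Finally, $\varphi_J(\bar x_K)\ge-2\Delta$, $\langle a,x_K\rangle\ge-\mu$ and $\langle\mathbf 1,x_K\rangle\le1$. Hence

$$h(x_K)\ge f(x_K)-f(e_\star)\ge\frac\eta{96}-3\Delta\ge\frac\eta{300}=\Omega(1/K).$$

Taking the smaller of the bounds in the two cases proves the theorem. ∎

For the upper bounds we use the standard inequality

$$\langle g,S_\tau(g)-x\rangle\le\tau\ln 2n\qquad(x\in\mathcal C).\tag{16}$$

It holds for both oracles. Each is a Boltzmann mean over at most $2n$ points that include a minimizer of $\langle g,\cdot\rangle$ on $\mathcal C$, and the Boltzmann distribution minimizes expected cost minus $\tau$ times entropy.

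*Proof of Theorem 2.2.* Use Algorithm 1. Let $A=P^{1/2}$, and now write $y_k=Ax_k$. Define

$$D(y)=\frac12\|y\|^2+\tau\ln\sum_{v\in\mathcal V}e^{-\langle Ay+q,v\rangle/\tau}.$$

Then $\nabla D(y)=y-AS^{\rm all}_\tau(Ay+q)$, so (1) becomes

$$y_{k+1}=y_k-\gamma_k\nabla D(y_k).$$

The Hessian of $D$ is $I+ACA/\tau$, where $C$ is the covariance of a random unit vector and hence $0\preceq C\preceq I$. Thus $D$ is $1$-strongly convex and smooth with constant $1+L/\tau=\kappa$.

The minimizer satisfies $y^\ast=AS^{\rm all}_\tau(Ay^\ast+q)$, so $\|y_0-y^\ast\|\le\sqrt L$. By Lemma A.2 and strong convexity, each block multiplies $\|y-y^\ast\|^2$ by at most $\kappa/\rho^m=1/\rho$. After $4(m-1)$ blocks,

$$\|y_{K-1}-y^\ast\|\le\sqrt L/\kappa^2,\qquad \|\nabla D(y_{K-1})\|\le\sqrt L/\kappa.$$

The last step gives $x_K=S^{\rm all}_\tau(g)$ with $g=Ay_{K-1}+q$. Therefore $\nabla f(x_K)=g-A\nabla D(y_{K-1})$. For a minimizer $x^\ast$ of $f$ on $\mathcal C$, convexity, (16) and $\|x_K-x^\ast\|\le2$ give

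$$h(x_K)\le\langle\nabla f(x_K),x_K-x^\ast\rangle\le\tau\ln 2n+\frac{2L}\kappa\le\frac{2L(1+\ln 2n)}{\kappa}.$$

Maximality of $m$ and $m+1\le\log_2K$ imply $2^{m-1}>K/(16\log_2K)$. Since $\kappa=(2^{m-1})^\vartheta$, the claim follows. ∎

### A.3 Details of the Comparison

The following standard arguments give the remaining entries in the first three rows of Table 1. The last row is the method of Nesterov (2005) with the entropy on the simplex of vertex weights.

**Upper bound for smooth convex functions.** Take $\gamma_k=2/(k+2)$ and $\tau_k=L\gamma_k/\ln 2n$. Smoothness and (16) give $h(x_{k+1})\le(1-\gamma_k)h(x_k)+3L\gamma_k^2$. The usual induction (Jaggi, 2013) yields $h(x_K)\le12L/(K+2)$. The same bound holds for the exact oracle.

**Exact oracle.** Let $n\ge2K$, let $u$ have $2K$ entries equal to $1/(2K)$ and all others zero, and take $f(x)=\frac L2\|x-u\|^2$. The point $x_K$ has at most $K$ nonzero entries, so $h(x_K)\ge L/(8K)$. This is the sparsity argument of Jaggi (2013) and Lan (2013).

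**Short step.** For an oracle output $s_k$, the short step is

$$\gamma_k=\min\left\{\frac{\langle\nabla f(x_k),x_k-s_k\rangle}{L\|x_k-s_k\|^2},1\right\},$$

with no movement if $s_k=x_k$. By Cauchy–Schwarz, $\|x_{k+1}-x_k\|\le\|\nabla f(x_k)\|/L$ for any $s_k$. For the linear function $f(x)=-\frac{L}{2K}x(1)$, this gives $\|x_K\|\le1/2$. Hence $h(x_K)\ge L/(4K)$ for every choice of temperatures.
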